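# Binarized-domains arc-consistency for TCSPs with a single disjunction: its EXPTIME-completeness, and the PSPACE-completeness of its filtering on STAR TCSPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Isli's algorithm bdAC-3 enforces arc-consistency on the binarized domains of a Temporal Constraint Satisfaction Problem (TCSP). Its result is computable in polynomial time when all constraints are convex. We ask what a single disjunction costs. Throughout, constraints are finite unions of closed intervals, finite endpoints are integers written in binary, and binarized domains are bounded.

We show that deciding whether bdAC-3 detects an inconsistency is EXPTIME-complete, even when one constraint is a two-element set and all the others are intervals. Such a TCSP is the union of two Simple Temporal Problems, so its consistency is decidable in polynomial time, and so is the verdict of path-consistency on it. The verdict of the weaker filter has no polynomial algorithm, unconditionally.

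When disjunctions occur only in the binarized domains (STAR TCSPs), we show that deciding whether a given value survives is PSPACE-complete, already with one two-element domain. We also show that the verdict is polynomial if every disjunctive constraint outside the domains is a union of two half-lines, as in job shop scheduling.

## 1 Introduction

TCSPs [8] restrict differences of time points to unions of intervals. Their consistency problem is NP-hard, while the convex ones, the Simple Temporal Problems (STPs), are solved by shortest paths. Isli [9] treats the constraints attached to the "origin of the world" variable as domains, and filters them with an adaptation of AC-3 [14] called bdAC-3. The running time given in [9] is polynomial in the numerical range of the input, which can be exponential in its size.

On STPs, the result of the filtering can be computed without this dependence on the range [9, 13]. One would expect the same just outside STPs, where the networks are still easy to solve. In this work, we take the smallest step outside and add one disjunction with two disjuncts. For closed constraints, binary integer data and bounded binarized domains:

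1. we show that, if the disjunction relates two variables other than the origin, deciding whether bdAC-3 empties a domain is EXPTIME-complete (Theorem 2);
2. we show that, if the disjunction is a binarized domain, deciding whether bdAC-3 removes a given value is PSPACE-complete, and that it remains in PSPACE for all STAR TCSPs (Theorem 1 and Corollary 2);
3. we delimit these results (Theorem 3):
   - (a) if each constraint outside the domains is convex or a union of two half-lines, the verdict is polynomial;
   - (b) for the scheduling TCSPs of [9], so is the computation of the entire filtered domains.

### 1.1 Relevance to Artificial Intelligence

A weak local consistency is normally chosen because it costs less than a strong one, which in turn costs less than solving the problem. On the networks of Theorem 2, this order is provably reversed. The lower bound concerns the result of the filtering, so no choice of queue or data structure can circumvent it.

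### 1.2 Outline of the paper

Section 2 motivates the question, and Section 3 gives the background. Section 4 builds a convex network whose filtering executes Horn rules. Sections 5 and 6 drive this network with one disjunctive domain and with one disjunctive edge, respectively. Section 7 proves the upper bounds. Section 8 discusses related work, and Section 9 concludes. Appendix A contains two routine encodings of Turing machines.

## 2 Main motivation

### 2.1 How far can bdAC-3 be improved?

It is suggested in [9] that bdAC-3 could be improved step by step, as AC-3 was. A modest target would be polynomial time on TCSPs with very few disjunctions, such as those near the leaves of a search tree. NP-hardness of general TCSPs does not rule this out. Theorem 2 does.

### 2.2 Fragmentation in STAR TCSPs

The bdAC-3-based scheduler of [9] lets the binarized domains fragment, and stops branching once the network is a STAR TCSP. The fragments do not increase its branching factor, but they still have to be computed. We will see that this is cheap for the job shop constraints of [9], and PSPACE-hard once time lags bounded on both sides are allowed.

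## 3 Temporal Constraint Satisfaction Problems

**Definition 1 (TCSP).** A TCSP has finitely many real variables, including an origin $X_0$, and constraints of the form $V'-V\in C$. The set constraining $V-X_0$ is the *binarized domain* $\mathrm{dom}(V)$. The constraints not involving $X_0$ are called *edges*. A constraint is *convex* if $C$ is an interval, and *disjunctive* otherwise. A *STAR* TCSP [15] is one whose edges are all convex.

From now on, each $C$ is a finite union of closed intervals, finite endpoints are integers written in binary, and each binarized domain is bounded. "Variable" means a variable other than $X_0$.

**Definition 2 (closure).** On an edge $V'-V\in C$, values $v$ of $V$ and $v'$ of $V'$ *support* each other if $v'-v\in C$. A family $(D_V)$ of sets of reals is *supported on the edge* if every element of $D_V$ has a support in $D_{V'}$, and conversely. It is a *supported family* of the TCSP if it is supported on all edges and $D_V\subseteq\mathrm{dom}(V)$ for all $V$.

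The union of all supported families is a supported family, the *closure* $D^*$. The TCSP is *refuted* if some $D^*_V$ is empty.

A revision step of bdAC-3 removes from one domain the values that have no support on one edge. It never removes a value of $D^*$. It keeps each domain a union of closed intervals with integer endpoints, so a successful step removes at least an integer or an open unit interval. Revisions therefore reach $D^*$ in exponential time, and each $D^*_V$ is such a union. The algorithm returns false if the TCSP is refuted, and produces $D^*$ otherwise.

We study two problems:

1. **Verdict:** is a given TCSP refuted?
2. **Value:** given a TCSP, a variable $V$ and an integer $a$, is $a\in D^*_V$?

**Remark 1 (parallel edges).** In [9] there is at most one constraint per pair of variables. We will use parallel edges, each with its own supports, as an abbreviation. An edge $V'-V\in C$ can be replaced with $\hat V-V\in[0,0]$ and $V'-\hat V\in C$, where $\hat V$ is a fresh variable whose domain is the convex hull of $\mathrm{dom}(V)$. Every supported family has $D_{\hat V}=D_V$, so neither the closure nor the number of disjunctive constraints changes.

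**Remark 2 (the cut-off test).** The procedure REVISE of [9] has an additional test, meant to ensure termination. It empties a domain lying entirely above $-\text{path-lb}$ or entirely below $\text{path-lb}$. The quantity path-lb is $0$ when the convex hull of every constraint contains $0$.

The test is unnecessary for bounded domains, and it can be wrong in the presence of disjunctions. For example, it rejects the consistent TCSP $X_1\in[0,10]$, $X_2\in\{0\}$, $X_2-X_1\in\{-5,5\}$. We therefore leave it out.

Our lower bounds also hold with the test. In our instances, the hull of every constraint contains $0$. In those that are not refuted, every $D^*_V$ has a negative and a positive element, so the test never fires.

**Example 1 (doubling).** Let $\mathrm{dom}(E_0)=\{0,2^k\}$ and $\mathrm{dom}(E_i)=[0,2^k]$ for $1\le i\le k$. For $0\le i<k$, put $L_i=2^{k-i-1}$ and add the parallel edges
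$$E_{i+1}-E_i\in[0,L_i],\qquad E_{i+1}-E_i\in[-L_i,0].\tag{1}$$
If $E_i$ has no value in $(a,a+2L_i)$, the first edge removes $(a+L_i,a+2L_i)$ from $E_{i+1}$, and the second removes $(a,a+L_i)$. Conversely, the sets $[0,2^k]\cap2^{k-i}\mathbb Z$ form a supported family, so they are the closure. One hole thus produces $2^k+1$ fragments.

The following lemma lets us truncate infinite families.

**Lemma 1 (barriers).** Consider a convex edge containing $0$, and let $s<v<s'$. If $v$ has a support outside $(s,s')$, then $s$ or $s'$ supports $v$.

**Proof:** The possible supports of $v$ form an interval containing $v$. ∎

## 4 A convex network that executes Horn rules

### 4.1 Programs

**Definition 3 (program, run).** A *program* $\Pi$ has finitely many unary predicates, including Seed, Goal, In and Out. It has finitely many rules
$$A(j+k)\wedge B(j+l)\to C(j),$$
where $j$ ranges over $\mathbb Z$ and the integers $k,l$ are written in unary. No rule has In in its head. The *column* of an atom $A(j)$ is $j$. A *model* is a set of atoms closed under the rules.

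The *run* of $\Pi$ is the sequence $I_0,I_1,\dots$, where $I_0$ is the least model containing $\mathrm{Seed}(0)$, and $I_{r+1}$ is the least model containing $\{\mathrm{In}(j):\mathrm{Out}(j)\in I_r\}$.

**Lemma 2.** For each language $\mathcal L$ below, one can compute from a word $w$, in polynomial time, a program and a positive integer $N$ in binary with the stated properties.

1. For $\mathcal L\in$ PSPACE: $w\in\mathcal L$ if and only if $\mathrm{Goal}(N)\in I_0$. In that case, $\mathrm{Goal}(N)$ has a derivation from $\mathrm{Seed}(0)$ within columns $0,\dots,N$.
2. For $\mathcal L\in$ EXPTIME: $w\in\mathcal L$ if and only if some $I_r$ contains a Goal atom. All atoms of the run lie in columns $0,\dots,N$, and $I_r=\emptyset$ for $r\ge N$.

The proof is in Appendix A.

### 4.2 The network

Deriving an atom will correspond to deleting a value. The difficulty is that an edge transmits deletions in both directions. We control this by placing each deletable value between two permanent ones.

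Fix $\delta=1/4$ and a multiple $T\ge48$ of $12$.

**Definition 4 (cell).** A *cell* is a variable with an integer *centre* $x$ and an integer *radius* $h$, where $2\le h\le T/3$. Its *posts* are $x\pm h$, and its *block* is $[x-h,x+h]$. A *simple* cell has one *site*, $x$. A *gate* has radius $3$ and two sites, $x\pm1$. Posts and sites are called *marks*.

Copy $j$ of a mark or block is its translate by $jT$. Moving the centre by a multiple of $T$ only renumbers the copies. We write $(V,x)$ to specify which centre is meant.

**Definition 5 (link, wire).** Let $(V,x)$ and $(V',x')$ be simple cells with radii $h$ and $h'$, and put $\omega=\min(h,h')-1$. If $|h-h'|\le\omega$ and $|x-x'|\le\omega$, the *link* between them is the edge
$$V'-V\in[x'-x-\omega,\ x'-x+\omega].$$
A *wire* between two simple cells $(V,x)$ and $(V',x')$ of radii less than $T/3$ is a chain of links through fresh simple cells, built as follows:

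1. from each end, keep the centre and raise the radius by steps $h\mapsto\min(2h-1,T/3)$ until it equals $T/3$;
2. at radius $T/3$, move the centre from $x$ to $x'$ by steps of $T/4$, the last step possibly being shorter.

A wire has $O(\log T+|x-x'|/T)$ cells.

The network $\mathcal N(\Pi,T)$ has five parts. Every copy of a site *stands for* an atom, and along a wire, copies with the same number stand for the same atom.

1. **Predicates.** Each predicate $A$ has a simple cell $V_A$ of centre $T/2$ and radius $4$. Copy $j$ of its site stands for $A(j)$.

2. **Clocks.** There are two simple cells $Y$ and $Z$ of radius $2$, with centres $0$ and $8$. Wires join $(V_{\rm Out},T/2)$ to $(Y,T)$, and $(V_{\rm In},T/2)$ to $(Z,T+8)$. Thus the site $jT$ of $Y$ stands for $\mathrm{Out}(j-1)$, and the site $8+jT$ of $Z$ stands for $\mathrm{In}(j-1)$.

3. **Rules.** Each rule $A(j+k)\wedge B(j+l)\to C(j)$ has a gate $G$ and simple cells $U,U',O$ of radii $4,4,2$, all with centre $T/2$. Wires join $U$, $U'$ and $O$ to $(V_A,T/2+kT)$, $(V_B,T/2+lT)$ and $(V_C,T/2)$, respectively. We add the edges
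$$U-G\in[-2,4],\qquad U'-G\in[-4,2],\qquad O-G\in[-2,2].\tag{2}$$
Copy $j$ of the left site of $G$ stands for $A(j+k)$, and copy $j$ of its right site for $B(j+l)$.

4. **Tail.** A wire joins $(V_{\rm Goal},T/2)$ to a fresh simple cell of centre $7T/2$ and radius $4$. We name its cells of radius $T/3$ as $R_0,\dots,R_{12}$, so that $R_i$ has centre $T/2+iT/4$.

5. **Feeds.** Take a cell $V$, consecutive marks $d<d'$ of its block, a clock $Q\in\{Y,Z\}$, and a number $\gamma$ congruent modulo $T$ to the centre of $Q$. Whenever $(\alpha,\beta)=(d,d')\cap(\gamma+3,\gamma+T-3)$ is nonempty, we add the edge
$$V-Q\in[\beta-\gamma-T+2,\ \alpha-\gamma-2].\tag{3}$$

Each cell receives $O(1)$ feeds, and no clock feeds itself. The network is built in time polynomial in $|\Pi|$ and $\log T$. Every edge is a bounded interval containing $0$. The feeds, and the links incident with a clock, contain $[-1,1]$.

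### 4.3 What survives

For a model $I$, let $F_V(I)$ consist of:

1. all copies of the posts of $V$;
2. the copies of its sites that stand for atoms not in $I$;
3. if $V$ is a clock with centre $x$, the points $x+2+\delta+jT$, which we call *spurs*.

The spurs will serve in Section 6 to start the computation at one place only.

**Lemma 3.** On every edge of $\mathcal N(\Pi,T)$, every point of $F(I)$ has a support in $F(I)$ that is not a spur.

**Proof:**

1. *Feeds.* Consider (3), and let $a<b$ be the posts of $V$. Note that $b-a\le T-8$.

   A point of $F_V(I)$ lies outside $(\alpha,\beta)+T\mathbb Z$. Up to translation by a multiple of $T$, it therefore lies in $[\beta-T,\alpha]$. The post $\gamma-2$ of $Q$ supports all of $[\beta-T,\alpha-4]$, and the post $\gamma+2$ supports all of $[\beta-T+4,\alpha]$. These two intervals cover $[\beta-T,\alpha]$.

   Conversely, a point of $F_Q(I)$ is, up to translation, $\gamma+t$ with $t\in\{-2,0,2,2+\delta\}$. Its possible supports form $[\beta-T+2+t,\ \alpha-2+t]$. This interval contains the post $a$ if $t\ge2-(\alpha-a)$, and the post $b-T$ if $t\le(b-\beta)-2$. That settles $t\neq0$. It also settles $t=0$, since the position of the sites gives $\alpha-a\ge2$ or $b-\beta\ge2$.

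2. *Links.* The left posts support each other because $|h-h'|\le\omega$, and so do the right posts. Corresponding sites support each other, and are both present or both absent. The cell linked to a clock has the same centre and radius $3$, so its right posts support the spurs.

3. *Edges (2).* Use coordinates relative to the common centre of copy $j$.

   On $U-G$, the pairs $(U,G)=(-4,-3),(4,3),(0,-3),(4,1)$ are allowed. Hence every point is supported by a post, except $G=-1$. That point is supported by $U=0$, which stands for the same atom. The edge $U'-G$ is symmetric.

   On $O-G$, every mark of $G$ is supported by a post of $O$, and each post of $O$ by a post of $G$. If $O=0$ is present, the head of the rule is not in $I$. Since $I$ is a model, one of the body atoms is not in $I$. So one of $G=\pm1$ is present, and it supports $O=0$. ∎

### 4.4 What is deleted

Let $D$ be a family supported on all edges of $\mathcal N(\Pi,T)$. A copy $d$ of a site of $V$ is *erased* if $D_V\cap[d,d+\delta]=\emptyset$. The atom $A(j)$ is erased if copy $j$ of the site of $V_A$ is erased.

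We say that $D$ is *clocked up to $c$* if, for each clock $Q$ with centre $x\in\{0,8\}$,
$$D_Q\cap(\gamma+2+\delta,\ \gamma+T-2)=\emptyset\qquad\text{for }\gamma=x+jT,\ 0\le j<c.\tag{4}$$

**Lemma 4.** Let $D$ be clocked up to $c$.

1. If $d<d'$ are consecutive marks in a copy of the block of $V$ contained in $[8,cT]$, then $D_V$ misses $(d+\delta,d')$.
2. If both end centres of a copy of a wire lie in $[T/2,\ cT-T/2]$, then either all its sites are erased or none is.
3. If the atoms of a rule instance lie in columns $0,\dots,c-1$ and its body atoms are erased, then its head is erased.

**Proof:**

1. Let $v\in(d+\delta,d')$. The intervals $[-3,3+\delta]$ and $[5,11+\delta]$ are disjoint modulo $T$. So there are a clock $Q$ and a copy $\gamma$ of its centre with $v\in(\gamma+3+\delta,\gamma+T-3)$. Since $8\le v\le cT$, this $\gamma$ is one of those in (4).

   The edge (3) is unchanged when $\alpha,\beta,\gamma$ are translated together by $T$. Hence there is a feed for this $\gamma$ with $v\in(\alpha+\delta,\beta)$. Any support of $v$ on it lies in
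$$[v-\alpha+\gamma+2,\ v-\beta+\gamma+T-2]\subset(\gamma+2+\delta,\ \gamma+T-2).$$
By (4), $v\notin D_V$.

2. All the blocks concerned lie in $[T/6,cT-T/6]\subseteq[8,cT]$. Consider a link whose site $x$ is erased. By item 1, $D_V$ misses $(x-h+\delta,x+h)$. The possible supports of points of $[x',x'+\delta]$ lie in $[x-\omega,x+\omega+\delta]$, which is inside that interval. So $x'$ is erased. The converse is symmetric.

3. By item 2, the relevant sites of $U$ and $U'$ are erased. In relative coordinates, $D_U$ and $D_{U'}$ then miss $(-4+\delta,4)$. A value of $G$ in $[-1,-1+\delta]$ needs $U\in[-3,3+\delta]$, and a value in $[1,1+\delta]$ needs $U'\in[-3,3+\delta]$. So both sites of $G$ are erased, and $D_G$ misses $(-3+\delta,3)$.

   A value of $O$ in $[0,\delta]$ needs $G\in[-2,2+\delta]$, so the site of $O$ is erased. Item 2 carries this to $V_C$. ∎

## 5 One disjunctive binarized domain: PSPACE-hardness

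**Theorem 1.** Value is PSPACE-hard for consistent STAR TCSPs in which one binarized domain is a two-element set and every other constraint is a bounded interval.

**Proof:** Take $\Pi$ and $N$ from Lemma 2(1). Let $T=48$, let $c=2^k$ be the least power of two with $c\ge N+2$, and put $\rho=cT+8$ and $H=[-2,\rho+2]$. A new variable $S$ has domain $\{-2,\rho+2\}$. Every other variable has domain $H$.

For $(\alpha,\beta)\subseteq H$, *cutting $(\alpha,\beta)$ from $V$* means adding the edge $V-S\in[\beta-\rho-2,\ \alpha+2]$. This edge contains $0$. The points of $H$ with no support in $\mathrm{dom}(S)$ on it are exactly those of $(\alpha,\beta)$.

Extend $\mathcal N(\Pi,T)$ as follows:

1. For each clock $Q$ with centre $x$, take fresh variables $E_0,\dots,E_k$. Cut $(x,x+cT)$ from $E_0$, add the edges (1) with $L_i=cT/2^{i+1}$, and add $Q-E_k\in[-2,2]$.
2. Cut $(T/2-1,T/2+1)$ from $V_{\rm Seed}$.

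Giving every variable the value $-2$ yields a solution. We claim that $T/2+NT\in D^*_{V_{\rm Goal}}$ if and only if $w\notin\mathcal L$.

*Case 1: $w\in\mathcal L$.* As in Example 1, $D^*_{E_k}$ misses $(x+jT,x+(j+1)T)$ for $0\le j<c$. Hence $D^*$ is clocked up to $c$. The last cut erases $\mathrm{Seed}(0)$. Applying Lemma 4(3) along the derivation shows that $\mathrm{Goal}(N)$ is erased.

*Case 2: $w\notin\mathcal L$.* Give every variable the two endpoints of $H$. In addition, give each cell $V$ the points of $F_V(I_0)\cap H$ other than spurs. Give each $E_i$ the points of $x+(cT/2^i)\mathbb Z$ in $[x,x+cT]$. This family is supported:

1. the endpoints of $H$ support themselves on every edge;
2. Lemmas 3 and 1 handle the other points on the edges of $\mathcal N(\Pi,T)$;
3. the edges (1) are handled as in Example 1;
4. on $Q-E_k$, the marks of $Q$ in $H$ are those around $x+jT$ for $0\le j\le c$; each is supported by that centre, and each centre by a post;
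5. no point lies in a cut interval, since $\mathrm{Seed}(0)\in I_0$.

Since $\mathrm{Goal}(N)\notin I_0$, the family contains the queried value. This proves the claim, and the theorem follows because PSPACE is closed under complement. ∎

## 6 One disjunctive edge: EXPTIME-completeness

We now divide the time line into rows, with row $r$ computing $I_r$. The disjunctive edge acts as a rotation of a circle. It has to produce the clocks, start the computation, carry each row's output to the next row, and turn acceptance into an empty domain.

**Theorem 2.** Verdict is EXPTIME-complete, even for TCSPs in which one edge is a two-element set and every other constraint, including every binarized domain, is a bounded interval containing $0$.

Membership in EXPTIME was seen in Section 3. The next three subsections prove hardness.

### 6.1 The construction

Take $\Pi$ and $N$ from Lemma 2(2), and put
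$$c=N+4,\qquad m=N+1,\qquad T=48cm,\qquad \rho=cT+8,\qquad M=m\rho+T.$$
Add to $\mathcal N(\Pi,T)$ a variable $W$ and the following edges:

- **(E1)** $Z-Y\in\{-cT,\ M-cT\}$;
- **(E2)** $Z-Y\in[0,8]$;
- **(E3)** $V_{\rm Seed}-Z\in[-T/2-5,\ T/2-10-\delta]$;
- **(E4)** $W-Z\in[-T/2,T/2]$, and $W-R_i\in[-T/6,T/6]$ for $0\le i\le12$.

The domain of $Z$ is $[\rho-m\rho-2,\ \rho+2+\delta]$. Every other domain is $[\rho-m\rho-2,\ \rho+2]$.

Multiplying all numbers by $4$ and applying Remark 1 gives an instance of the required form in polynomial time. We reason with the unscaled network. The instance is always inconsistent, because (E1) contradicts (E2). The question is whether the filtering discovers this.

Congruences below are modulo $M$. Note that $-m\rho\equiv T$. Each domain has length less than $M$, and
$$\begin{aligned}&\text{no value of }Y\text{ is congruent to a point of }\rho+(2,\ T-2),\\&\text{no value of }Z\text{ is congruent to a point of }\rho+(2+\delta,\ T-2).\end{aligned}\tag{5}$$

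For $0\le r<m$, *row $r$* is the family $D^*+r\rho$, obtained by translating every set by $r\rho$. It is supported on all edges.

**Lemma 5.** Every row is clocked up to $c$.

**Proof:** Suppose that (4) fails in row $r$ for some $j<c$. Put $\kappa=r+jm$, so that $0\le\kappa<cm$ and $jT-r\rho\equiv-\kappa\rho$. Then, for some $\varphi\in(2+\delta,T-2)$, either $D^*_Z$ contains a value $z_\kappa\equiv8-\kappa\rho+\varphi$, or $D^*_Y$ contains a value $y_\kappa\equiv-\kappa\rho+\varphi$.

Follow supports alternately on (E1) and (E2), in both directions. This extends the value to a sequence $y_{-1},z_0,y_0,z_1,\dots,y_{cm-1},z_{cm}$ of values of $D^*$ with
$$z_i-y_i\in[0,8],\qquad z_{i+1}\equiv y_i+8-\rho.$$
Define reals $\varphi_0,\dots,\varphi_{cm}$ by $\varphi_{i+1}-\varphi_i=8-(z_i-y_i)$, with $\varphi_\kappa=\varphi$ in the first case and $\varphi_{\kappa+1}=\varphi$ in the second. By induction in both directions,
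$$z_i\equiv8-i\rho+\varphi_i,\qquad y_i\equiv-i\rho+\varphi_{i+1}.$$

The sequence $(\varphi_i)$ is nondecreasing, with steps at most $8$. Since $y_{-1}\equiv\rho+\varphi_0$ and $\varphi_0<T-2$, (5) gives $\varphi_0\le2$. Since $z_{cm}\equiv\rho+\varphi_{cm}$ and $\varphi_{cm}>2+\delta$, (5) gives $\varphi_{cm}\ge T-2$. Hence $T-4\le8cm$, which contradicts the choice of $T$. ∎

### 6.2 Acceptance empties a domain

**Lemma 6.** If $w\in\mathcal L$, then $D^*_Z=\emptyset$.

**Proof:**

1. *$\mathrm{Seed}(0)$ is erased in row $0$.* On (E1), a support of a point $z\in(10,T+6)$ would be congruent to $z+cT\in\rho+(2,T-2)$. By (5), $D^*_Z$ therefore misses $(10,T+6)$. On (E3), the possible supports of points of $[T/2,T/2+\delta]$ lie in $[10+\delta,T+5+\delta]$, inside this hole.

2. *Every atom of $I_r$ is erased in row $r$.* Lemmas 5 and 4(3) handle the rules within a row, so it remains to pass from one row to the next.

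   Suppose that $\mathrm{Out}(j)$ is erased in row $r$, where $0\le j\le N$ and $r\le m-2$. By Lemma 4(2), $D^*_Y$ misses the interval $J=(j+1)T-r\rho+[0,\delta]$. Since $J\subseteq\mathrm{dom}(Y)$, no value of $D^*_Y$ is congruent to a point of $J$. By (E1), $D^*_Z$ misses
$$J-cT=8+(j+1)T-(r+1)\rho+[0,\delta].$$
By Lemma 4(2) again, $\mathrm{In}(j)$ is erased in row $r+1$.

3. *$Z$ loses an interval of length $2T$.* Some $\mathrm{Goal}(j)$ with $0\le j\le N$ is erased in some row $r$. Work in that row, and put $x_i=T/2+jT+iT/4$. Since $x_{12}\le cT-T/2$, Lemma 4 shows that $R_i$ has no value in $(x_i-T/3+\delta,\ x_i+T/3)$.

   By (E4), $W$ has no value in $[x_i-T/8,x_i+T/8]$ for any $i$, hence none in $[x_0,x_0+3T]$. So $Z$ has none in $[(j+1)T,(j+3)T]$. Translating back, $D^*_Z$ misses a closed interval $J'\subseteq\mathrm{dom}(Z)$ of length $2T$.

4. *$Z$ loses everything.* Suppose that $z_0\in D^*_Z$. Following supports as in Lemma 5 gives an infinite sequence $z_0,z_1,\dots$ in $D^*_Z$ with
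$$z_{i+m}\equiv z_i+T+t_i,\qquad 0\le t_i\le8m<T.$$
So $z_0,z_m,z_{2m},\dots$ advances around the circle $\mathbb R/M\mathbb Z$ by steps in $[T,2T)$, and some term is congruent to a point of $J'$. As $\mathrm{dom}(Z)$ has length less than $M$, that term lies in $J'$, a contradiction. ∎

### 6.3 Rejection leaves a supported family

**Lemma 7.** If $w\notin\mathcal L$, there is a supported family all of whose sets contain $-2$ and $2$.

**Proof:** No $I_r$ contains a Goal atom. Put $F_W(I_r)=\mathbb R$. We first check that each $F(I_r)$ is supported on (E2), (E3) and (E4).

- On (E2), up to translation by a multiple of $T$, the points $-2,0,2,2+\delta$ of $Y$ are supported by the post $6$ of $Z$. The points $6,8,10$ of $Z$ are supported by the post $2$ of $Y$. The spur $10+\delta$ of $Z$ is supported by the spur $2+\delta$ of $Y$.
- The edge (E3) has the form (3), with $\gamma=8$ and $(\alpha,\beta)=(T/2-\delta,T/2+1)$. The argument for feeds in Lemma 3 applies, with $\alpha-a=4-\delta$. It supports every point by a post, except the sites $T/2+jT$ of $V_{\rm Seed}$. Such a site is supported by the spur $10+\delta+jT$ of $Z$.
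- On (E4), we have $F_{R_i}(I_r)=T/2+iT/4+(T/3)\mathbb Z$. Every real is within $T/6$ of this set, and within $T/2$ of a post of $Z$. Supports in $F_W(I_r)=\mathbb R$ always exist.

Together with Lemma 3, this covers all convex edges. Only the sites of $V_{\rm Seed}$ have used spurs of $Z$ as supports.

We now place the rows side by side, separated by barriers. Define
$$\mathcal B=\bigl\{-r\rho+t:\ -1\le r<m,\ t\in\{-2,0,2,2+\delta\}\bigr\}\setminus\{\rho+2+\delta\},$$
$$D_V=\mathcal B\ \cup\bigcup_{0\le r<m}\Bigl(\bigl(F_V(I_r)\cap(2+\delta,\ \rho-2)\bigr)-r\rho\Bigr).$$
Then make two changes to $D_Z$: add $\rho+2+\delta$, and remove the spur $10+\delta$. Every $D_V$ lies in $\mathrm{dom}(V)$ and contains $\pm2$.

*Convex edges.* Points of $\mathcal B$ support themselves. The added point of $D_Z$ is supported by $\rho+2$, because every convex edge incident with $Z$ allows the other variable to equal $Z-\delta$.

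Every other point lies in an interval $(2+\delta,\rho-2)-r\rho$, both of whose endpoints are in $\mathcal B$. By Lemma 1, it either keeps its support from $F(I_r)-r\rho$ or is supported by one of these endpoints. The removed spur was needed only by the site $T/2$ of $V_{\rm Seed}$. That site is absent, since $\mathrm{Seed}(0)\in I_0$.

*The edge (E1).* Both $D_Y$ and $D_Z$ split into groups of points at offsets in $\{-2,0,2,2+\delta\}$ from a centre. With $0\le r<m$ and $0\le j\le c$, the centres are:

- for $Y$, the points $y(r,j)=jT-r\rho$, and $\rho$;
- for $Z$, the points $z(r,j)=8+jT-r\rho$, and $\rho-m\rho$.

The following table is a bijection between them, and its differences belong to (E1).

| centre for $Y$ | centre for $Z$ | $Z-Y$ |
|---|---|---|
| $y(r,j)$, for $r\le m-2$ | $z(r+1,j)$ | $-cT$ |
| $\rho$ | $z(0,0)$ | $-cT$ |
| $y(m-1,c)$ | $\rho-m\rho$ | $-cT$ |
| $y(m-1,j)$, for $j<c$ | $z(0,j+1)$ | $M-cT$ |

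It remains to check that matched groups have the same offsets.

1. The offsets $\pm2$ are always present.
2. The offset $2+\delta$ is absent exactly from the two groups in the second line of the table.
3. All atoms of the run lie in columns $0,\dots,c-4$. So the offset $0$ is absent exactly at the $y(r,j)$ with $\mathrm{Out}(j-1)\in I_r$, and at the $z(r,j)$ with $\mathrm{In}(j-1)\in I_r$. In the first line, these absences match by the definition of the run. In the other lines there are none, because $I_0$ has no In atom and $I_{m-1}=\emptyset$. ∎

Lemmas 6 and 7 show that the TCSP is refuted if and only if $w\in\mathcal L$. This proves Theorem 2. ∎

### 6.4 Comparison with path-consistency

**Corollary 1.** On the TCSPs of Theorem 2, consistency and the verdict of path-consistency are decidable in polynomial time, whereas Verdict is not.

**Proof:** The last claim follows from Theorem 2, since P ≠ EXPTIME. Consistency is decided by solving two STPs.

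Path-consistency never rejects a consistent TCSP. Conversely, suppose that it ends with nonempty constraints, and let $s$ be a value it leaves for the difference constrained by the disjunctive edge. By monotonicity, $s$ also survives path-consistency on the STP obtained by dropping that edge. On an STP, path-consistency computes the minimal network [8]. So the difference equals $s$ in some solution of this STP, and that solution satisfies the dropped edge too. The verdict of path-consistency therefore coincides with consistency. ∎

## 7 Convex and job shop edges: upper bounds

A *job shop edge* has the form $V'-V\in(-\infty,a]\cup[b,+\infty)$ with $a<b$. In the scheduling TCSPs of [9], every edge is a half-line or a job shop edge.

**Theorem 3.** For TCSPs whose edges are convex or job shop edges:

1. Verdict is decidable in polynomial time;
2. Value is in PSPACE;
3. if all convex edges are half-lines, $D^*$ is computable in polynomial time, and the number of intervals of $D^*_V$ exceeds that of $\mathrm{dom}(V)$ by at most the number of job shop edges at $V$.

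**Proof:** We may assume that the graph of the edges is connected. Then either all the sets $D^*_V$ are empty or none is. We use the following known fact: in polynomial time, one can find that a STAR TCSP is inconsistent, or compute its componentwise least and greatest solutions ([15]; see also [7, Section 3]).

*Item 1.* Let $P'$ be the STAR TCSP obtained by dropping the job shop edges. Suppose that the sets $D^*_V$ are nonempty, and consider an edge $V'-V\in[p,q]$. A support of $\min D^*_V$ shows that $\min D^*_{V'}-\min D^*_V\le q$. A support of $\min D^*_{V'}$ shows that this difference is at least $p$. So the minima form a solution of $P'$, and likewise the maxima.

Hence the TCSP is refuted if $P'$ is inconsistent. Otherwise $D^*_V\subseteq[l_V,u_V]$, where $l$ and $u$ are the least and greatest solutions of $P'$.

If a job shop edge has $u_{V'}-l_V<b$, replace it with $(-\infty,a]$. Failing that, if it has $l_{V'}-u_V>a$, replace it with $[b,+\infty)$. The discarded half-line supplies no support within $D^*$, so the closure is unchanged. Start again after each replacement. Each edge is replaced at most once.

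When no replacement applies, every remaining job shop edge allows the pairs $(l_V,u_{V'})$ and $(u_V,l_{V'})$. The sets $\{l_V,u_V\}$ then form a supported family, so the TCSP is not refuted.

*Item 3.* Suppose that we have reached this last situation. On a job shop edge, a value of $V$ has a support in a set with minimum $l_{V'}$ and maximum $u_{V'}$ if and only if it lies outside $(u_{V'}-b,\ l_{V'}-a)$. The corresponding forbidden interval for $V'$ is $(u_V+a,\ l_V+b)$.

Let $P''$ be $P'$ with each domain restricted to $[l_V,u_V]$ and these forbidden intervals removed. The family $D^*$ is supported in $P''$. Conversely, the closure of $P''$ contains all the $l_V$ and $u_V$, so it is supported on the job shop edges. The two closures are therefore equal.

On a half-line $V'-V\le q$, the value $l_{V'}$ supports all of $[l_V,u_V]$, and $u_V$ supports all of $[l_{V'},u_{V'}]$. So if all convex edges are half-lines, the domains of $P''$ are already its closure.

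*Item 2.* In $P''$, translate each variable $V$ by $-l_V$. Every edge then has the form $V'-V\in[-p,q]$ with $0\le p,q\le+\infty$.

The integer points of the closure form a supported family. Indeed, the supports of an integer within the closure form a nonempty compact union of intervals with integer endpoints. It thus suffices to guess a supported family of integer sets containing the queried value.

Scan the integers in the range of the domains from left to right, and guess at each integer $x$ which variables receive it. Check the domains and the query on the way. For each orientation $V'-V\in[-p,q]$ of an edge, store only:

1. the last value given to $V'$;
2. the least value of $V$ still waiting for a support.

When $V'$ receives $x$, all waiting values are cleared. A value $x$ given to $V$ starts waiting unless the last value of $V'$, possibly $x$ itself, is at least $x-p$. Reject if the scan passes $v+q$ while $v$ is waiting, or if a value is still waiting at the end.

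This accepts exactly the required families, in nondeterministic polynomial space. Savitch's theorem concludes the proof. ∎

**Corollary 2.** Value is PSPACE-complete for STAR TCSPs, even with only one disjunctive binarized domain, of two elements. ∎

In contrast, whether a value belongs to a *solution* of a STAR TCSP is decidable in polynomial time: restrict the domain to that value and test consistency.

## 8 Related work

### 8.1 Local consistency for TCSPs

The closest work is Isli's [9], which defines bdAC-3 for disjunctive TCSPs and applies it to STAR refinements of scheduling problems. Kong, Lee and Li [13] showed that arc-consistency solves STPs.

Schwalb and Dechter [15] identified the fragmentation problem, proposed weaker filters that avoid it, and proved STAR TCSPs tractable. Comin and Rizzi [7] gave faster algorithms for that class. These algorithms decide consistency without computing the arc-consistency closure. Items 1 and 3 of Theorem 3 combine them with the usual propagation rule for disjunctive constraints in scheduling [2].

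### 8.2 Complexity of propagation

For explicitly listed domains, Kasif [12] proved arc-consistency P-complete through its connection with Horn clauses. Berkholz and Verbitsky [3] gave tight bounds for propagation-based algorithms in that setting.

For domains given by binary bounds, Bordeaux, Katsirelos, Narodytska and Vardi [5] showed that the existence of a nonempty bound-propagation fixpoint is NP-complete for two-variable linear inequalities. Their proof uses instances on which propagation decides an NP-hard satisfiability problem. That route is unavailable here, since our instances are easy to solve.

Bessiere et al. [4] showed that, for a single constraint with tractable bound consistency, domain consistency is fixed-parameter tractable in the number of holes in the domains. By Theorem 1, this does not extend to the common fixpoint of several difference constraints over binary-encoded domains, unless P = PSPACE.

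### 8.3 Computation along a line

Laying the rows of a computation table along one numerical axis is a known technique. We follow its use by Jančar, Osička and Sawa [10] for the countdown games of [11]. Horn rules with metric offsets are studied in DatalogMTL [6]. The scan in Theorem 3 borrows the idea of keeping one deadline per obligation from the treatment of one-sided intervals in [1].

Games and rule languages supply directed moves and exact offsets freely. An arc-consistency edge propagates both ways, and in our instances all edges but one are intervals containing $0$. Sections 4 and 6 exist to overcome these two restrictions.

## 9 Summary and future work

We determined the cost of a single disjunction for binarized-domains arc-consistency. For closed constraints, binary integer data and bounded binarized domains, the results are as follows.

| Disjunctive constraints | Consistency | Verdict | Value |
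|---|---|---|---|
| none | P | P | P |
| one two-element domain | P | P | PSPACE-complete |
| one two-element edge | P | EXPTIME-complete | EXPTIME-complete |

The last entry follows from Lemmas 6 and 7, by asking whether the value $2$ of $Z$ survives in the unscaled network.

The reductions use exponentially large numbers, as they must, since the closure is computable in pseudo-polynomial time. They concern exact filtering, and say nothing against the weak and loose versions of bdAC-3 used in the experiments of [9].

We leave two questions open. Our wires use a number of variables logarithmic in the range: is Verdict polynomial for one disjunction and a fixed number of variables? And a job shop edge keeps Verdict polynomial, while a two-element edge does not: what happens with a single edge made of a bounded interval and a half-line?

## Appendix A. Proof of Lemma 2

We allow rules with any nonempty body and with an offset in the head. They are brought to the form of Definition 3 by shifting $j$, repeating a lone body atom, and naming partial conjunctions with fresh predicates. Each auxiliary atom is placed in the column of its first conjunct, so no new column is used.

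Let a deterministic one-tape machine decide $\mathcal L$ within $t=2^p$ steps, where $p$ is polynomial in $|w|$. Write its configurations over $\Gamma=\{1,\dots,g\}$, with the state attached to the scanned symbol. Position $0$ holds a marker $\#\in\Gamma$ and is never visited. The head starts at position $1$, and halting configurations repeat. The next symbol at a position $i\ge1$ is $f(a,b,b')$, where $a,b,b'$ are the symbols at $i-1,i,i+1$. Let $a_0a_1\cdots$ be the initial configuration.

**Item 1.** Here we take the machine to use polynomial space, so its head never reaches some polynomially bounded position $s>|w|+1$. Use predicates $\mathrm{Sym}_{i,a}$ for $0\le i\le s$ and $a\in\Gamma$, with the rules:

1. $\mathrm{Seed}(j)\to\mathrm{Sym}_{i,a_i}(j)$;
2. $\mathrm{Sym}_{i-1,a}(j)\wedge\mathrm{Sym}_{i,b}(j)\wedge\mathrm{Sym}_{i+1,b'}(j)\to\mathrm{Sym}_{i,f(a,b,b')}(j+1)$, for $0<i<s$;
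3. $\mathrm{Sym}_{i,a}(j)\to\mathrm{Sym}_{i,a}(j+1)$, for $i\in\{0,s\}$;
4. $\mathrm{Sym}_{i,a}(j)\to\mathrm{Goal}(j)$, if $a$ carries the accepting state.

Column $j\ge0$ of $I_0$ describes the configuration after $j$ steps, and is derived within columns $0,\dots,j$. Take $N=t$.

**Item 2.** Put $K=2g+1$ and $\ell=|w|+1+2t$. The atom $\mathrm{Sym}_a(Ki)$ will say that position $i$ holds $a$. The rules are as follows.

1. *Input.* $\mathrm{Seed}(j)\to\mathrm{Sym}_{a_i}(j+Ki)$, for $0\le i\le|w|+1$.

2. *Blanks.* A counter with bits $0,\dots,p$ writes the next $2t$ blanks. It has the rules $\mathrm{Seed}(j)\to\mathrm{Bit}_{k,0}(j+K(|w|+2))$ for all $k$, and $\mathrm{Bit}_{0,e}(j)\to\mathrm{Sym}_{\rm blank}(j)$ for $e\in\{0,1\}$. Writing $\psi_k(j)$ for $\mathrm{Bit}_{k,0}(j)\wedge\bigwedge_{i<k}\mathrm{Bit}_{i,1}(j)$, it also has:
   - $\psi_k(j)\to\mathrm{Bit}_{k,1}(j+K)$;
   - $\psi_k(j)\to\mathrm{Bit}_{i,0}(j+K)$, for $i<k$;
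   - $\psi_k(j)\wedge\mathrm{Bit}_{i,e}(j)\to\mathrm{Bit}_{i,e}(j+K)$, for $i>k$.

   The counter stops when all its bits are $1$.

3. *Step.* The body $\mathrm{Sym}_a(j-K)\wedge\mathrm{Sym}_b(j)\wedge\mathrm{Sym}_{b'}(j+K)$ yields $\mathrm{Out}(j)$ and $\mathrm{Out}(j+f(a,b,b'))$. The body $\mathrm{Sym}_\#(j)\wedge\mathrm{Sym}_a(j+K)$ yields $\mathrm{Out}(j)$ and $\mathrm{Out}(j+\#)$.

4. *Decoding.* $\mathrm{In}(j)\wedge\mathrm{In}(j+a)\to\mathrm{Sym}_a(j)$, for $a\in\Gamma$.

5. *Acceptance.* $\mathrm{Sym}_a(j)\to\mathrm{Goal}(j)$, if $a$ carries the accepting state.

Out atoms belonging to different tape positions are more than $g$ columns apart, so decoding is unambiguous. By induction on $r$, the Sym atoms of $I_r$ describe exactly the positions $0,\dots,\ell-r$ after $r$ steps. In particular, $I_r=\emptyset$ for $r>\ell$.

For $r\le t$, the head is at a position at most $r+1\le\ell-r$. Hence a Goal atom appears if and only if the machine accepts. Take $N=K(\ell+1)$. ∎
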